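# A Randomized $(2-\Omega(1/\sqrt{\log n}))$-Approximation for the Rectilinear Minimum Bends Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A rectilinear tour of $n$ points in the plane is a closed chain of horizontal and vertical segments that passes through all of them. In 2000, Stein and Wagner showed how to find such a tour with at most $2\,\mathrm{OPT}+O(1)$ bends. To our knowledge the factor 2 has not been improved since.

We give a randomized polynomial-time algorithm which, with high probability, finds a tour with at most
$$\left(2-\frac{c}{\min\{\lg 2z,\ \sqrt{\lg 2n}\}}\right)\mathrm{OPT}+O(1)$$
bends. Here $c>0$ is an absolute constant and $z$ is the largest number of points on one horizontal or vertical line. The ratio is $2-\Omega(1/\sqrt{\lg n})$ on every input, and it is a constant below 2 when $z$ is bounded.

We also show that, assuming the Small Set Expansion Hypothesis, achieving any constant ratio below 2 on all inputs is NP-hard.

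## 1 Introduction

For a machine that moves quickly but turns slowly, the natural cost of a route is its number of turns. Stein and Wagner [14] studied the resulting *minimum bends traveling salesman problem* and gave three algorithms. When segments may have any direction, they obtained a logarithmic approximation ratio. When segments must be horizontal or vertical, they obtained ratio 2. When, in addition, no two points share a coordinate, they came within two bends of the optimum.

The version with arbitrary directions was later shown to be NP-hard [2] and APX-hard [8]. For the rectilinear version, Bereg et al. [5] gave bounds and approximation algorithms in higher dimensions, and Wang et al. [15] proved NP-hardness in the plane (see also the account in [7]). We know of no work that improves the planar ratio of 2.

The algorithm of [14] finds a smallest set of axis-parallel lines covering the points and spends two segments on each line. There are inputs on which the optimum is twice the size of this line cover. A better ratio therefore requires a stronger lower bound, as well as a cheaper way of joining lines.

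In this paper we obtain ratio $2-c/\min\{\lg 2z,\sqrt{\lg 2n}\}$ for the rectilinear problem on arbitrary planar point sets (Theorem 5.6). The algorithm is randomized and solves a semidefinite program. The constant $c$ is very small, and we have not tried to optimize it. We also prove that, under the Small Set Expansion Hypothesis, it is NP-hard to make the saving a constant on all inputs (Theorem 6.3). We do not improve the other two results of [14].

The algorithm rests on three ideas. First, a stable matching lets us cut many lines of a cover short, so that they meet directly, without uncovering any point. Second, a counting argument shows that rounding a fractional tour yields many such meetings, unless many points are split almost evenly between their row and their column. Third, in that remaining case the geometry of rays supplies many row and column pairs that a small random perturbation can separate.

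Several of our tools are borrowed. Stable matchings are due to Gale and Shapley [9]. The form of our ratio, and the use of semidefinite programming to get just below 2, follow the vertex cover algorithms of Halperin [10] and Karakostas [11]. Encoding implications by squared distances is in the spirit of Agarwal et al. [1]. The $\sqrt{\lg n}$ term comes from the structure theorem of Arora, Rao and Vazirani [4], in the form given by Arora, Lee and Naor [3]. Our hardness proof, like that of [15], starts from a bipartite graph problem with cardinality constraints, and it takes its gap from Manurangsi [12].

## 2 Preliminaries

Let $P$ be a set of $n$ points in the plane. A *row* is a horizontal line through a point of $P$, and a *column* is a vertical one. Let $z$ be the largest number of input points on a row or column, and put
$$\Lambda=\min\{\lg 2z,\ \sqrt{\lg 2n}\}.$$

**Definition 2.1 (□MBTSP)** *A tour of $P$ is a closed chain of segments, alternately horizontal and vertical, that contains every point of $P$. It may intersect itself and may turn anywhere. The problem □MBTSP asks for a tour with the fewest segments, or equivalently the fewest bends. We call this minimum* OPT.

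As in [14], a $\rho$-approximation may use $\rho\,\mathrm{OPT}+O(1)$ segments.

A *line cover* is a set of rows and columns whose union contains $P$. Let $\tau$ be the size of a smallest one. Line covers are the vertex covers of the bipartite graph whose vertices are the rows and columns and whose edges are the input points. By König's theorem, we can compute in polynomial time a line cover of size $\tau$, together with points $p_1,\dots,p_\tau\in P$ no two of which share a row or column. No segment contains two of these points, so $\mathrm{OPT}\ge\tau$.

**Definition 2.2 (Anchors, arms and crossings)** *The points $p_i$ are the anchors. The row $r_i$ and the column $c_i$ through $p_i$ are anchored lines. The anchor divides each of them into two open rays, its arms. For $i\ne j$, the crossing $(i,j)$ is the point $r_i\cap c_j$, whether or not it belongs to $P$.*

Each crossing lies on one row arm and one column arm. We therefore regard the crossings as the edges of a bipartite graph on the arms. A *fractional matching* gives the crossings nonnegative weights that total at most 1 on each arm, and its *value* is the sum of the weights. A point of an arm is *beyond* another if it is strictly farther from the anchor.

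## 3 The relationship between tours and stable matchings

In this section we show how to spend fewer than two segments per line of a cover.

**Definition 3.1 (Open crossing)** *A crossing $(i,j)$ is open in a line cover $C$ if*

1. *$r_i$ and $c_j$ belong to $C$;*
2. *every input point beyond the crossing on its row arm has its column in $C$;*
3. *every input point beyond the crossing on its column arm has its row in $C$.*

We can end $r_i$ and $c_j$ at one open crossing and still cover $P$. Doing so at many crossings at once is harder, because a point could lose both its row and its column.

**Lemma 3.2** *(Trimming Lemma) There is a polynomial-time procedure* BUILD-TOUR *with the following property. If the crossings open in a line cover $C$ support a fractional matching of value $\nu$, then* BUILD-TOUR$(C)$ *is a tour of $P$ with at most $2|C|-\nu/4+12$ segments.*

**Proof.** Let each arm rank its open crossings, preferring those farther from the anchor. Compute a stable matching $S$ of open crossings [9]. It is a maximal matching, so its $2|S|$ arms meet every open crossing. Hence $|S|\ge\nu/2$.

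From each matched arm, delete the part beyond its crossing in $S$. Suppose that some $q\in P$ is now uncovered. By symmetry, assume that its row is in $C$. This row is then some $r_i$, and $q$ lies beyond a crossing of $S$ on it. That crossing is open, so the column of $q$ is also in $C$. This column is then some $c_j$, and $q$ lies beyond a crossing of $S$ on it too. Since $q\ne p_i$, we have $i\ne j$, so $q$ is itself a crossing. It is open, because it lies beyond an open crossing on each of its arms. Both arms prefer $q$ to their crossings in $S$, which contradicts stability. Thus $P$ is still covered.

Viewed as edges between lines, the crossings of $S$ form a bipartite graph of maximum degree 2. We can therefore choose $S'\subseteq S$ with $|S'|\ge|S|/2$ and no two crossings on one line. Undo all deletions except those made at $S'$. We are left with $K=|C|-|S'|$ pieces covering $P$. Each piece is a full row, a full column, or an L-shape in one of four orientations.

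Clip the pieces to a box that has all input points and crossings in its interior. Group them by the two sides of the box on which they end, which gives at most six groups. Traverse the pieces of a group in alternating directions, joining consecutive pieces by one segment along the box. Then join the groups cyclically along the box, with at most three segments per join. The pieces contain $|C|$ segments, and we have added at most $K+12$. The total is at most $2|C|-|S'|+12$. □

We write $\mathrm{cost}(C)$ for the number of segments in BUILD-TOUR$(C)$.

## 4 A relaxation of □MBTSP

A smallest line cover has cost at most $2\tau+12$, which already beats ratio 2 unless OPT is close to $\tau$. In this section we relax the statement $\mathrm{OPT}\le(1+\delta)\tau$ and develop tools for rounding the relaxation.

We first fix parameters. Let $\beta=1/25600$. Let $\alpha=\min\{1/12,\alpha_0\}$, where $\alpha_0$ is the absolute constant of Theorem 4.3 below. For a sufficiently small absolute constant $c_0\le 10^{-15}\alpha$, set
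$$\lambda=c_0/\Lambda,\qquad \varepsilon=\sqrt{\lambda/10^5},\qquad \delta=\alpha\lambda/10^9 .$$
We will use the following bounds without comment:
$$\varepsilon\le10^{-10},\qquad \lambda\le10^{-5}\varepsilon,\qquad \delta\le10^{-4}\varepsilon^2 .$$

### 4.1 The semidefinite program

The program has the following variables.

- For each anchor, a number $s_i\in[0,1]$ and a vector $v_i$. Both record whether $p_i$ is visited horizontally.
- For each row or column $\ell$, a number $e_\ell\ge0$, which records extra segments on $\ell$.
- For each crossing, a number $w_{ij}\ge0$, which records a turn there.
- For each crossing and each anchor $p_k$, an auxiliary number $w^k_{ij}\in[0,w_{ij}]$.

Put $u_{r_i}=s_i$ and $u_{c_i}=1-s_i$, and put $u_\ell=0$ if $\ell$ is unanchored. Define
$$x_\ell=u_\ell+e_\ell,\qquad d(i,j)=\|v_i-v_j\|^2 .$$
For a point $q$ on an arm of $\ell$, let $w_\ell(q)$ be the total weight of the crossings strictly between the anchor and $q$. If $\ell$ is unanchored or $q$ is its anchor, let $w_\ell(q)=0$. The constraints are as follows.

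- **(P1)** $\sum e_\ell\le\delta\tau$ and $\sum w_{ij}\ge(1-\delta)\tau$.
- **(P2)** On each arm of $\ell$, the weights $w_{ij}$ total at most $u_\ell$.
- **(P3)** If $q\in P$ has row $\ell$ and column $\ell'$, then $(x_\ell-w_\ell(q))+(x_{\ell'}-w_{\ell'}(q))\ge1$.
- **(P4)** The function $d$ is at most 1 and satisfies the triangle inequality.
- **(P5)** If $r_i\cap c_j\in P$, then $d(i,j)\le s_i-s_j+2e_{r_i}+2e_{c_j}$.
- **(P6)** For every $k$, the numbers $w^k_{ij}$ on each arm of $r_i$ total at most $d(i,k)$, and the numbers $w_{ij}-w^k_{ij}$ on each arm of $c_j$ total at most $d(j,k)$.

This is a semidefinite program of polynomial size. As is customary, we ignore the exponentially small numerical error made in solving it.

**Lemma 4.1** *If $\mathrm{OPT}\le(1+\delta)\tau$, then the program is feasible.*

**Proof.** In an optimal tour, choose one segment through each anchor. Call these $\tau$ distinct segments *main* and the others *extra*. Let $s_i=1$ if the main segment of $p_i$ is horizontal and $s_i=0$ otherwise, and let $v_i=s_i\in\mathbb R$. Let $e_\ell$ count the extra segments running along $\ell$. Let $w_{ij}=1$ if $s_i=1$, $s_j=0$ and the two main segments are consecutive in the tour. Otherwise let $w_{ij}=0$. Finally, let $w^k_{ij}=w_{ij}(1-s_k)$.

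There are $\mathrm{OPT}-\tau\le\delta\tau$ extra segments. At least $\mathrm{OPT}-2(\mathrm{OPT}-\tau)\ge(1-\delta)\tau$ bends therefore join two main segments, which gives (P1). A main segment contains its anchor, so it has at most one endpoint on each arm, which gives (P2).

By (P2), both terms in (P3) are nonnegative. Suppose a segment along $\ell$ covers $q$. If it is extra, then $x_\ell-w_\ell(q)\ge e_\ell\ge1$. If it is main, then $u_\ell=1$ and $w_\ell(q)=0$. This gives (P3).

Constraint (P4) is clear. Constraint (P5) needs checking only when $s_i=0$ and $s_j=1$. In that case neither $r_i$ nor $c_j$ carries a main segment, so one of them carries an extra segment. For (P6), each arm has at most one crossing with $w_{ij}=1$, and for that crossing $d(i,k)=1-s_k$ and $d(j,k)=s_k$. □

From here through Section 5.2, fix a feasible solution.

### 4.2 Particles and thresholds

For $0<\theta<1$, let $C_\theta$ consist of the rows with $x_\ell\ge\theta$ and the columns with $x_\ell\ge1-\theta$. By (P3), it is a line cover. We want to measure how much weight lies on its open crossings.

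Represent each crossing $(i,j)$ by an interval of length $w_{ij}$, and let $\Omega$ be the disjoint union of these intervals. We call its elements *particles*, and write $|X|$ for the measure of a set of particles. For a particle under discussion, $(i,j)$ always denotes its crossing. By (P2), each arm carries measure at most 1. Summing (P2) over all arms gives $|\Omega|\le\tau$.

Consider an arm of $\ell$ carrying total weight $W$. Lay its intervals end to end on the real line, starting at $x_\ell$ and going downward, in order of distance from the anchor. They fill $[x_\ell-W,\,x_\ell]$. In this way each particle receives a position $a$ from its row arm and a position $b$ from its column arm. Call $x_\ell-W\ge0$ the *defect* of the arm. Positions have two useful properties.

- **(A)** Every input point beyond a particle's crossing on its row arm has a column with $x$-value at least $1-a$. Every input point beyond it on its column arm has a row with $x$-value at least $1-b$.
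- **(B)** Let $J\subseteq[0,x_\ell]$ be an interval. The particles of an arm of $\ell$ with position in $J$ have measure at most $|J|$, and at least $|J|$ minus the defect. The defects of all arms total at most $4\delta\tau$.

For (A), such a point $q$ on $r_i$ satisfies $x_{r_i}-w_{r_i}(q)\le a$, and we apply (P3). Columns are symmetric. For (B), constraint (P1) bounds the total defect by $2(1+\delta)\tau-2(1-\delta)\tau$.

Now define the sets of particles
$$A_\theta=\{s_i\ge\theta,\ a<\theta\},\qquad B_\theta=\{s_j<\theta,\ b<1-\theta\},\qquad G_\theta=A_\theta\cap B_\theta .$$
By (A), a particle of $A_\theta$ has $r_i\in C_\theta$ and satisfies condition 2 of Definition 3.1 for $C_\theta$. A particle of $B_\theta$ has $c_j\in C_\theta$ and satisfies condition 3. The crossings of $G_\theta$ are therefore open in $C_\theta$.

Let $D_\theta$ be the set of particles that lie in both or in neither of $A_\theta$ and $B_\theta$. Let $n_\theta$ be the number of indices with $s_i\ge\theta$. The next lemma says that, for $\theta$ near $1/2$, the sets $A_\theta$ and $B_\theta$ can be nearly disjoint only by being nearly complementary.

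**Lemma 4.2** *(Balance Lemma)* $\;|D_\theta|\le2|G_\theta|+(1-2\theta)(2n_\theta-\tau)+4\delta\tau$.

**Proof.** Every anchored line has two arms, so (B) gives
$$|A_\theta|+|B_\theta|\ge2\theta n_\theta+2(1-\theta)(\tau-n_\theta)-4\delta\tau .$$
Substitute this and $|\Omega|\le\tau$ into $|D_\theta|=|\Omega|-|A_\theta|-|B_\theta|+2|G_\theta|$. □

### 4.3 Perturbations

We use the following result only for the $\sqrt{\lg 2n}$ part of our bound. The sampling procedure is the one described in its proof in [3].

**Theorem 4.3** *(Arora, Lee and Naor [3, Theorem 3.1]) There are absolute constants $K_0,\alpha_0>0$ with the following property. Suppose that the squared distances $d$ among at most $n$ vectors satisfy the triangle inequality, and let $\beta>0$. Then one can sample in polynomial time a set $Z$ of indices such that, whenever $d(i,j)\ge\beta$,*
$$\Pr\left[\,j\in Z\ \text{ and }\ d(i,Z)\ge\frac{\beta}{K_0\sqrt{\lg2n}}\,\right]\ge\alpha_0 .$$

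**Lemma 4.4** *We can sample in polynomial time numbers $g_i$ and $h_i\ge0$, for $1\le i\le\tau$, such that*

1. *$|g_i|\le1000\lambda$ and $\mathbb E\,h_i\le\delta$;*
2. *$|g_i-g_j|\le d(i,j)+h_i$ whenever $r_i\cap c_j\in P$;*
3. *$\Pr[g_i-g_j\ge2\lambda]\ge\alpha$ whenever $d(i,j)\ge\beta$.*

**Proof.** Suppose first that $\Lambda=\sqrt{\lg2n}$. Sample $Z$ from Theorem 4.3, and put $g_i=\min\{2\lambda,d(i,Z)\}$ and $h_i=0$. Property 1 is clear, property 2 follows from the triangle inequality, and property 3 holds once $c_0\le\beta/(2K_0)$.

Now suppose that $\Lambda=\lg2z$, and put $\kappa=1000\lambda$. Take a standard Gaussian vector $\gamma$ and an independent uniform $\psi\in[0,2\pi)$, and let
$$g_i=\kappa\sin(\langle\gamma,v_i\rangle+\psi).$$
When $d(i,j)>0$, write $\langle\gamma,v_i-v_j\rangle=\sqrt{d(i,j)}\,\xi_{ij}$, so that $\xi_{ij}$ is standard normal. Otherwise put $\xi_{ij}=0$. Then
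$$|g_i-g_j|\le\kappa\sqrt{d(i,j)}\,|\xi_{ij}|\le d(i,j)+\kappa^2\xi_{ij}^2/4 .$$
Let $h_i$ be the maximum of $\kappa^2\xi_{ij}^2/4$ over the at most $z$ indices $j$ with $r_i\cap c_j\in P$. This gives property 2. Since $\mathbb E\exp(\xi_{ij}^2/4)\le\sqrt2$, Jensen's inequality gives
$$\mathbb E\,h_i\le\kappa^2\ln(\sqrt2\,z)\le10^6c_0\lambda\le\delta .$$

For property 3, write
$$g_i-g_j=2\kappa\,\cos\!\left(\psi+\tfrac12\langle\gamma,v_i+v_j\rangle\right)\sin\!\left(\tfrac12\sqrt{d(i,j)}\,\xi_{ij}\right).$$
With probability more than $1/4$ we have $1\le|\xi_{ij}|\le2$. Since $\beta\le d(i,j)\le1$, the sine then has absolute value at least $\sqrt\beta/3=1/480$. Given $\gamma$, with probability $1/3$ the cosine has the same sign as the sine and absolute value at least $1/2$. When both events occur, $g_i-g_j\ge\kappa/480\ge2\lambda$. □

Define perturbed values
$$x'_{r_i}=s_i+2e_{r_i}+g_i+h_i,\qquad x'_{c_i}=1-s_i+2e_{c_i}-g_i,$$
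and put $x'_\ell=2e_\ell$ for unanchored $\ell$. Note that $x'_\ell\ge x_\ell-1000\lambda$ for every line. Define $C'_\theta$ from $x'$ just as $C_\theta$ was defined from $x$. All our thresholds will come from the interval
$$I=\left[\tfrac12-2\varepsilon,\ \tfrac12+2\varepsilon\right].$$

**Lemma 4.5** *For every $\theta\in I$, the set $C'_\theta$ is a line cover. If $\theta$ is uniform in $I$ and independent of $(g,h)$, then*
$$\mathbb E|C_\theta|\le\tau+\frac{\delta\tau}{4\varepsilon},\qquad \mathbb E|C'_\theta|\le\tau+\frac{3\delta\tau}{4\varepsilon}.$$

**Proof.** For an input point $r_i\cap c_j$, constraint (P5) and Lemma 4.4 give
$$x'_{r_i}+x'_{c_j}\ge1+d(i,j)+g_i-g_j+h_i\ge1,$$
so the point is covered.

Any other input point lies on an unanchored line $\ell$ and on a second line $\ell'$. Let their thresholds be $t$ and $1-t$, where $t\in I$. If $\ell'$ is not chosen, then $x_{\ell'}<1-t+1000\lambda$. By (P3), $e_\ell>t-1000\lambda$. Hence $x'_\ell=2e_\ell\ge t$, and $\ell$ is chosen.

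Now let $y$ be $x$ or $x'$. Both $r_i$ and $c_i$ are chosen only when $\theta$ falls in an interval of length $y_{r_i}+y_{c_i}-1\ge0$. An unanchored line $\ell$ is chosen only when $\theta$ falls in an interval of length $y_\ell$. The expected size is thus at most $\tau+(\sum_\ell y_\ell-\tau)/(4\varepsilon)$. Finally, $\sum x_\ell-\tau\le\delta\tau$ and $\mathbb E\sum x'_\ell-\tau\le3\delta\tau$. □

## 5 An approximation algorithm for □MBTSP with ratio below 2

In this section we show that thresholding $x$ or $x'$ produces a cover of cost at most $(2-\delta)\tau+12$ in expectation. We begin with two facts about graphs.

### 5.1 Rays and hubs

The first lemma is a known property of two-directional orthogonal ray graphs [13]. The second uses the layering technique of Chepoi and Dragan [6]. We prove both in the form we need.

**Lemma 5.1** *Take rays pointing east and rays pointing north, all on distinct lines. Every induced cycle in their intersection graph has length 4.*

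**Proof.** The graph is bipartite. In an induced cycle of length at least 6, take the lowest horizontal ray $R$. Let its neighbors be $V$ and $V'$, with $V$ west of $V'$. The other neighbor of $V$ is higher than $R$ and continues east from $V$. It therefore meets $V'$, which gives a chord. □

**Lemma 5.2** *(Hub Lemma) Suppose that every induced cycle of a bipartite graph has length 4. Then each vertex can be given at most two vertices, its hubs, each within distance 4 of it, so that adjacent vertices have a common hub.*

**Proof.** We may assume that the graph is connected. Divide it into levels by breadth-first search from a root. For each $t$ and each component $Q$ of the subgraph on levels at least $t$, choose a vertex $\mathrm{hub}(t,Q)$. If $t=0$ it is the root, and otherwise it is a neighbor of $Q$ at level $t-1$.

We claim that every level-$t$ vertex of $Q$ is within distance 3 of $\mathrm{hub}(t,Q)$. This is clear if $t=0$ or if the parent of the vertex is that hub. Otherwise the parent and the hub are distinct nonadjacent vertices at level $t-1\ge1$. Join them by a shortest path with interior in $Q$, and by a shortest path with interior in levels at most $t-2$. The two paths form an induced cycle, so each has length 2. This proves the claim.

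Give a vertex at level $t$ the hubs of the components containing it for $t$ and, if $t\ge1$, for $t-1$. By the claim, applied to the vertex and to its parent, both are within distance 4. The two ends of an edge between levels $t-1$ and $t$ share their hub for $t-1$. □

### 5.2 Three ways to round

Let
$$\Gamma=\int_I|G_\theta|\,d\theta,\qquad N=\left\{i:\ |s_i-\tfrac12|\le\varepsilon\right\}.$$
We distinguish three cases according to the sizes of $\Gamma$ and $N$.

**Lemma 5.3** *If $\Gamma\ge\varepsilon^2\tau/100$, then $\mathrm{cost}(C_\theta)\le(2-\delta)\tau+12$ for some $\theta\in I$.*

**Proof.** The particles of $G_\theta$ define a fractional matching of value $|G_\theta|$ on crossings open in $C_\theta$. For uniform $\theta\in I$, its expected value is at least $\varepsilon\tau/400$. Lemmas 3.2 and 4.5 give
$$\mathbb E\,\mathrm{cost}(C_\theta)\le2\tau+\frac{\delta\tau}{2\varepsilon}-\frac{\varepsilon\tau}{1600}+12\le(2-\delta)\tau+12.\qquad\square$$

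**Lemma 5.4** *If $\Gamma<\varepsilon^2\tau/100$ and $|N|\le\tau/100$, then for some $t>0$ the cover $C=\{\ell:x_\ell\ge\frac12-t\}$ has cost at most $1.9\tau+12$.*

**Proof.** Let the subscripts $+$ and $-$ refer to the thresholds $\frac12+t$ and $\frac12-t$, so that $C=C_-\cup C_+$. By averaging, there is a $t\in[\varepsilon/4,\varepsilon/2]$ with
$$|G_-|+|G_+|\le0.04\,\varepsilon\tau\le0.16\,t\tau .$$
Add the two instances of Lemma 4.2. Since $n_--n_+\le|N|$, we obtain
$$|D_-|+|D_+|\le0.32\,t\tau+4t(n_--n_+)+8\delta\tau\le0.36\,t\tau+8\delta\tau .$$

Put $J=[\frac12-t,\frac12+t)$, and define
$$X_1=A_+\setminus A_-=\{s_i\ge\tfrac12+t,\ a\in J\},\qquad X_2=B_-\setminus B_+=\{s_j<\tfrac12-t,\ b\in J\}.$$
Each index outside $N$ contributes two row arms to $X_1$ or two column arms to $X_2$. By (B),
$$|X_1|+|X_2|\ge4t(\tau-|N|)-4\delta\tau\ge3.96\,t\tau-4\delta\tau .$$
Outside $D_-\cup D_+$, the set $A_-$ is the complement of $B_-$ and $A_+$ is the complement of $B_+$. So $X_1$ and $X_2$ agree there, and $X=X_1\cap X_2$ satisfies
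$$|X|\ge\tfrac12\left(|X_1|+|X_2|-|D_-|-|D_+|\right)\ge1.8\,t\tau-6\delta\tau\ge t\tau .$$

Since $X\subseteq A_+\cap B_-$, its crossings are open in $C$. By (B), each arm carries measure at most $2t$ of $X$. Dividing by $2t$ gives a fractional matching of value at least $\tau/2$.

It remains to bound $|C|$. For each $i\notin N$, one of $r_i,c_i$ has $u_\ell<\frac12-\varepsilon$. The same holds for every unanchored line. Such a line belongs to $C$ only if $e_\ell\ge\varepsilon/2$. Hence $|C|\le\tau+|N|+2\delta\tau/\varepsilon$, and Lemma 3.2 gives
$$\mathrm{cost}(C)\le2.02\,\tau+4\delta\tau/\varepsilon-\tau/8+12\le1.9\,\tau+12.\qquad\square$$

**Lemma 5.5** *If $\Gamma<\varepsilon^2\tau/100$ and $|N|>\tau/100$, then $\mathbb E\,\mathrm{cost}(C'_\theta)\le(2-\delta)\tau+12$. The expectation is over $(g,h)$ and an independent uniform $\theta\in I$.*

**Proof.** We first find many particles with $s_i$ close to $s_j$. From them we obtain a large matching of crossings with $d(i,j)\ge\beta$. We then show that the perturbation opens many of these crossings.

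*Step 1: particles with $s_i$ close to $s_j$.* On $I$ we have $|1-2\theta|\le4\varepsilon$, so Lemma 4.2 gives
$$\int_I|D_\theta|\,d\theta\le2\Gamma+4\varepsilon(4\varepsilon\tau+4\delta\tau)\le20\,\varepsilon^2\tau .$$
Let $Y_0=\{i\in N,\ a<\frac12-3\varepsilon\}$. By (B),
$$|Y_0|\ge(1-6\varepsilon)|N|-4\delta\tau\ge\tau/120 .$$

Fix a particle of $Y_0$, and put $\sigma=\min\{|s_i-s_j|,\varepsilon\}$. For $\theta\in I$, the particle lies in $A_\theta$ exactly when $\theta\le s_i$. It lies in $B_\theta$ exactly when $s_j<\theta<1-b$. There are two possibilities.

- If $s_j<s_i<1-b$, it lies in both sets for all $\theta\in(s_i-\sigma,s_i]$.
- Otherwise it lies in neither set for all $\theta\in(s_i,s_i+\sigma]$.

In either case it lies in $D_\theta$ on a subinterval of $I$ of length $\sigma$. The integral of $\sigma$ over $Y_0$ is therefore at most $20\varepsilon^2\tau$.

Cut the real line into *bands* of length $\lambda$ at a uniformly random offset. Since $\lambda\le\varepsilon$, the numbers $s_i$ and $s_j$ fall in different bands with probability at most $\sigma/\lambda$. Fix an offset for which the particles separated in this way have measure at most $20\varepsilon^2\tau/\lambda=\tau/5000$, and discard them.

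Every remaining particle has $s_j\ge\frac12-2\varepsilon$, and hence $x_{c_j}\le\frac12+2\varepsilon+e_{c_j}$. Discard also those with $b\ge\frac12-3\varepsilon$. This loses at most $5\varepsilon+e_{c_j}$ on each column arm, and at most $10\varepsilon\tau+2\delta\tau$ in all. Measure at least $\tau/200$ survives.

Sort the survivors into four classes by the directions of their two arms, and let $Y$ be the largest class. Then $|Y|\ge\tau/800$. After reflecting the plane, we may assume that its row arms point east and its column arms point north.

*Step 2: a matching of distant pairs.* On each arm that carries a particle of $Y$, take the closed ray that starts at the nearest crossing of such a particle and points away from the anchor. By (A), these rays have the following property.

> (∗) If an input point lies on one of the rays, beyond its start, then the other line through that point has $x$-value greater than $\frac12+3\varepsilon$.

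Form a graph $L$ on these at most $2\tau$ rays. Join the ray on $r_i$ to the ray on $c_j$ if they meet and $s_i,s_j$ lie in the same band. Every edge of $L$ is a crossing, and the crossing of every particle of $Y$ is an edge. By Lemma 5.1, applied within each band, all induced cycles of $L$ have length 4.

Call an edge *distant* if $d(i,j)\ge\beta$, and let $M$ be a maximum matching of distant edges. By König's theorem, we can destroy all distant edges by deleting $|M|$ vertices. Let $L'$ be the induced subgraph that remains. Each arm carries measure at most 1, so the edges of $L'$ have total $w$-weight at least $|Y|-|M|$.

Apply Lemma 5.2 to $L'$. Every edge of $L'$ has $d<\beta$. So if a ray with anchor $p_i$ has a hub with anchor $p_k$, the triangle inequality gives $d(i,k)\le4\beta$.

For each edge $(i,j)$ of $L'$, choose a common hub of its ends, and let $p_k$ be the anchor of that hub. Charge $w^k_{ij}$ to the row ray and $w_{ij}-w^k_{ij}$ to the column ray. By (P6), each ray is charged at most $4\beta$ for each of its at most two hubs. The edges of $L'$ therefore weigh at most $16\beta\tau=\tau/1600$ in total. It follows that
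$$|M|\ge\tau/800-\tau/1600=\tau/1600 .$$

*Step 3: opening the matching.* The matching $M$ does not depend on $g$, $h$ or $\theta$. Let $(i,j)\in M$. Every line with $x_\ell>\frac12+3\varepsilon$ has $x'_\ell\ge\frac12+2\varepsilon$, and so belongs to $C'_\theta$ for all $\theta\in I$. By (∗), conditions 2 and 3 of Definition 3.1 always hold for $(i,j)$.

Condition 1 holds whenever $s_j+g_j\le\theta\le s_i+g_i$. Both endpoints lie in $I$, because $i\in N$, $|s_i-s_j|\le\lambda$ and $|g_i|,|g_j|\le1000\lambda$. By Lemma 4.4, with probability at least $\alpha$ this is an interval of length at least $\lambda$. So $(i,j)$ is open in $C'_\theta$ with probability at least $\alpha\lambda/(4\varepsilon)$.

Lemmas 3.2 and 4.5, together with $\alpha\lambda=10^9\delta$, now give
$$\mathbb E\,\mathrm{cost}(C'_\theta)\le2\tau+\frac{\tau}{4\varepsilon}\left(6\delta-\frac{\alpha\lambda}{6400}\right)+12\le(2-\delta)\tau+12.\qquad\square$$

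### 5.3 The algorithm

The algorithm, shown in Figure 1, does not need to know which case holds, because it tries every pair of thresholds.

```
Function Round-□MBTSP(P)
    compute the anchors and a minimum line cover C*
    Covers = {C*}
    if (P1)-(P6) has a solution
        compute x from the solution
        sample (g, h) as in Lemma 4.4 and compute x'
        for y in {x, x'} and for all thresholds t1, t2
            C = {rows with y >= t1} ∪ {columns with y >= t2}
            if C covers P then add C to Covers
    return the best of the tours BUILD-TOUR(C), C in Covers
```

Figure 1: Rounding the relaxation of □MBTSP

**Theorem 5.6** *There is an absolute constant $c>0$ such that, for every set of $n$ points in the plane, the randomized algorithm Round-□MBTSP runs in polynomial time and returns a tour whose expected number of bends is at most*
$$\left(2-\frac{c}{\min\{\lg2z,\ \sqrt{\lg2n}\}}\right)\mathrm{OPT}+12 .$$
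*The best of $O(n^2)$ independent runs meets this bound, with 13 in place of 12, with probability at least $1-2^{-n}$.*

**Proof.** The thresholds produce only $O(n^2)$ different sets, so the running time is polynomial. We have $\delta=c/\Lambda$ with $c=\alpha c_0/10^9$.

If the program is infeasible, then $\mathrm{OPT}>(1+\delta)\tau$ by Lemma 4.1. In that case
$$\mathrm{cost}(C^*)\le2\tau+12\le\frac{2\,\mathrm{OPT}}{1+\delta}+12\le(2-\delta)\,\mathrm{OPT}+12 .$$
If the program is feasible, then one of Lemmas 5.3, 5.4 and 5.5 applies. The algorithm tries every cover named in those lemmas. Its expected cost is therefore at most $(2-\delta)\tau+12\le(2-\delta)\,\mathrm{OPT}+12$.

In both cases the expectation is at most $2n+12$. By Markov's inequality, one run exceeds its expectation by less than 1 with probability at least $1/(2n+13)$. The last statement follows. □

## 6 The hardness of a constant ratio below 2

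We now show that the saving in Theorem 5.6 is unlikely to be replaceable by a constant. Let $H$ be a bipartite graph with at least one edge and with both sides numbered $1,\dots,m$. Let $f$ be the least integer such that $H$ has a vertex cover with at most $f$ vertices on each side.

We arrange copies of the adjacency matrix of $H$ in a diamond. For a nonzero integer $a$, let *block* $a$ consist of the coordinates $am+1,\dots,am+m$. Fix $k\ge2$. For all nonzero integers $a,b$ with $|a|+|b|\le k$, let *cell* $(a,b)$ consist of the points $(bm+v,\ am+u)$, one for each edge $(u,v)$ of $H$. Let $P$ be the union of the cells.

**Lemma 6.1** *(Diamond Lemma)* $\;4(k-1)f\le\mathrm{OPT}\le4kf+2$.

**Proof.** For the upper bound, take a vertex cover $u_1,\dots,u_f,v_1,\dots,v_f$, padded if necessary. For $a=1,\dots,k$, and within each $a$ for $t=1,\dots,f$, list these four lines:

1. row $u_t$ of block $a$;
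2. column $v_t$ of block $k+1-a$;
3. row $u_t$ of block $-a$;
4. column $v_t$ of block $-(k+1-a)$.

End the list with a horizontal line above everything and a vertical line to the left of everything. Follow the lines cyclically, turning where consecutive ones meet. This uses $4kf+2$ segments.

A listed row of block $\pm a$ passes over all column blocks $b$ with $|b|\le k-a$. A listed column of block $\pm(k+1-a)$ passes over all row blocks $a'$ with $|a'|\le a-1$. So each segment covers all the input points on its line, and the listed lines cover $P$.

For the lower bound, fix any tour. The segments that cover the points of one cell determine a vertex cover of $H$. So at least $f$ of them are horizontal, or at least $f$ are vertical.

Call a column block *heavy* if at least $f$ vertical segments lie on its columns. Let $b$ be the first of the blocks $1,\dots,k-1$ that is not heavy, and let $b=k$ if there is none. Blocks $1,\dots,b-1$ contain at least $(b-1)f$ vertical segments.

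Each of the $2(k-b)$ cells in column block $b$ is met by at least $f$ horizontal segments, and different cells give different segments. The right endpoint of each such segment has $x$-coordinate at least $bm+1$ and is shared with an adjacent vertical segment. A vertical segment is adjacent to only two horizontal ones. Hence at least $(k-b)f$ vertical segments have $x$-coordinate at least $bm+1$.

In all, at least $(k-1)f$ vertical segments have $x>m$. The same argument on the negative blocks gives $(k-1)f$ more with $x\le0$. Exactly half of the segments of a tour are vertical, and the bound follows. □

The Small Set Expansion Hypothesis states that for every $\eta>0$ there is a $\mu>0$ for which the following two kinds of regular weighted graph are NP-hard to distinguish. In the first kind, some set containing a $\mu$ fraction of the vertices has edge expansion at most $\eta$. In the second, every such set has edge expansion at least $1-\eta$.

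**Theorem 6.2** *(Manurangsi [12, Lemma 9]) Assume the Small Set Expansion Hypothesis. For every $\eta>0$, given a bipartite graph with $m$ vertices on each side, it is NP-hard to distinguish the case in which it contains $K_{(1/2-\eta)m,\,(1/2-\eta)m}$ from the case in which it contains no $K_{\eta m,\,\eta m}$.*

**Theorem 6.3** *Assume the Small Set Expansion Hypothesis. For every constant $\rho<2$, it is NP-hard to approximate □MBTSP within ratio $\rho$. In particular, under this hypothesis there is no randomized polynomial-time $\rho$-approximation unless* $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proof.** Let $H$ be the bipartite complement of the graph in Theorem 6.2, and take $k=m$. In the first case $f\le(\frac12+\eta)m$, so Lemma 6.1 gives $\mathrm{OPT}\le(2+4\eta)m^2+2$. In the second case $f\ge(1-\eta)m$, so $\mathrm{OPT}\ge4(1-\eta)m(m-1)$. For small $\eta$ and large $m$, the second bound exceeds $\rho$ times the first by more than any fixed constant. □
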